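# Rerouting single source unsplittable flows within arc-wise upper or lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x$ be a fractional flow that sends given demands from a single source to several destinations in an acyclic digraph, and let $d_{\max}$ be the largest demand. Dinitz, Garg, and Goemans showed that some unsplittable flow is at most $x+d_{\max}$ on every arc. Morell and Skutella showed that some unsplittable flow is at least $x-d_{\max}$. We ask whether one can move between any two such solutions by rerouting one commodity at a time, without ever violating the bound. We prove that this is possible for each of the two bounds. It can fail if $d_{\max}$ is replaced by anything smaller, or if both bounds are imposed together. In particular, any two single source unsplittable flows that obey given capacities can be turned into each other with overload at most $d_{\max}$, even in digraphs with cycles. The proof shows that the augmentation steps of Morell and Skutella, of either type, lead from all unsplittable flows to a common one. Secondly, we disprove their two conjectures that polynomially many such steps suffice to reach the bounds: exponentially many may be needed. Finally, in acyclic digraphs, polynomially many reroutings suffice if capacities are enlarged by a factor $1+\varepsilon$ plus $2(1+1/\varepsilon)d_{\max}$.

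**Keywords** Network flow · Unsplittable flow · Reconfiguration · Flow augmentation

**Mathematics Subject Classification** 90C27 · 05C21

## 1 Introduction

Rounding a fractional flow to one that uses a single path per commodity is a basic task in network optimization; see [1] for background on flows. The known theorems provide one good rounding. In a network that is already in operation, one must also be able to get from the current routing to the desired one. This raises the question of how the good roundings are related to each other.

### 1.1 Problem setting and notation

Let $D=(V,A)$ be a digraph with $n$ nodes and a source $s$. Parallel arcs are allowed, and $D$ is acyclic unless stated otherwise. Commodity $i\in\{1,\dots,k\}$ has a destination $t_i$ and a demand $d_i>0$. Destinations may coincide. We write $d_{\max}$ for the largest demand and $d(X)$ for the total demand with destination in $X\subseteq V$. A *flow* is a vector $x\in\mathbb R^A_{\ge0}$ with
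$$x(\delta^{\rm in}(v))-x(\delta^{\rm out}(v))=d(\{v\})\qquad\text{for all }v\ne s.$$

An *unsplittable flow* $y$, a notion due to Kleinberg [9], consists of an $s$-$t_i$-path $P_i^y$ for every commodity $i$. Its *load* on arc $a$ is $y_a=\sum_{i:a\in P_i^y}d_i$. Two unsplittable flows are equal only if all their paths agree. Inequalities between vectors, and additions of scalars to vectors, are meant arc-wise. For a flow $x$, let
$$\mathcal U(x):=\{y\text{ unsplittable}: y\le x+d_{\max}\},\qquad \mathcal L(x):=\{y\text{ unsplittable}: y\ge x-d_{\max}\}.$$

**Theorem 1** ([5, 12]) *For every flow $x$, the sets $\mathcal U(x)$ and $\mathcal L(x)$ are nonempty.*

The first statement is due to Dinitz, Garg, and Goemans [5], the second to Morell and Skutella [12].

### 1.2 Reroutings and augmentation steps

A *rerouting* replaces the path of one commodity. A set of unsplittable flows is *connected* if any two of its members are joined by a sequence of reroutings that stays inside the set.

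Morell and Skutella prove both parts of Theorem 1 by means of special reroutings. Take a commodity $i$, a node $v$ on $P_i^y$, and an $s$-$v$-path $Q$, and replace the initial part $P_i^y[s,v]$ by $Q$. With respect to $x$, this is

- an *upper bound preserving (UBP) step* if $y_a\le x_a$ for all $a\in Q$;
- a *lower bound preserving (LBP) step* if $y_a\ge x_a$ for all $a\in P_i^y[s,v]$.

They show that UBP steps lead from every unsplittable flow into $\mathcal U(x)$, and LBP steps into $\mathcal L(x)$. They conjecture in both cases that polynomially many steps suffice [12, Sect. 5].

Their argument does not say which solutions can be reached, or how the outcome depends on the start. It therefore suggests a question that, to our knowledge, has not been asked: *are $\mathcal U(x)$ and $\mathcal L(x)$ connected?*

### 1.3 Related literature

Recent work on Theorem 1 concerns the existence of roundings with further properties. The intersection $\mathcal U(x)\cap\mathcal L(x)$ is nonempty for planar digraphs [14] and for demands that divide each other [12]. Bérczi et al. [2] show that it can be empty in general. Kumar and Swamy [11] achieve two-sided error $O(\log k)\,d_{\max}$.

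Moving between two given flows is studied under the name of consistent migration, usually with many sources. Hong et al. [8] migrate splittable flows by interpolation when some capacity is kept in reserve. For unsplittable flows, deciding whether a migration without overload exists is NP-hard [3] and lies in EXPTIME [6]. Henzinger et al. [7] study overload in a model where each commodity passes from its old path to its new one node by node. There, doubling the capacities always suffices, and deciding whether a factor $2-\varepsilon$ suffices is NP-hard. We know of no earlier guarantee for a single source that depends only on $d_{\max}$.

Closest in spirit is the work of Buys, Kang, and Ozeki [4], who strengthen Haxell's existence theorem for independent transversals to a connectivity theorem. In their setting, connectivity can fail at the threshold of the existence theorem. For unsplittable flows we show that it does not.

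### 1.4 Contribution and outline

Our main result answers the question above.

**Theorem 2** *For every flow $x$, the sets $\mathcal U(x)$ and $\mathcal L(x)$ are connected. More generally:*

*(a) if $c\ge x+d_{\max}$, the set of unsplittable flows $y\le c$ is connected, even if $D$ has directed cycles;*

*(b) if $c\le x-d_{\max}$ and $D$ is acyclic, the set of unsplittable flows $y\ge c$ is connected.*

Taking $x=z$ in (a) gives a migration theorem.

**Corollary 1** *In any digraph, every single source unsplittable flow $y$ can be turned into every other one $z$ by reroutings, with load at most $\max\{y_a,\,z_a+d_{\max}\}$ on each arc $a$ throughout. If $y$ and $z$ obey given capacities, the overload thus never exceeds $d_{\max}$.*

The term $d_{\max}$ is best possible in both statements. Consider two unit demands and two parallel arcs, with $x=(1,1)$. For $0\le\lambda<1$, either of the conditions $y\le x+\lambda$ and $y\ge x-\lambda$ leaves exactly two unsplittable flows, and they differ in both paths. In Sect. 3.3 we show that $\mathcal U(x)\cap\mathcal L(x)$ can be disconnected, even for unit demands.

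Theorem 2 follows from a stronger fact about augmentation steps, proved in Sects. 2 and 3.

**Theorem 3** *For every flow $x$ in an acyclic digraph, there is an unsplittable flow that can be reached from every unsplittable flow by UBP steps. The same holds for LBP steps.*

In Sect. 4 we refute both conjectures on the number of steps.

**Theorem 4** *Let $r\ge3$ be odd and $h\ge2$. There is an acyclic instance with $k=rh+6$ commodities, $O(k)$ nodes and arcs, and demands in $\{1,4,\dots,4^{h-1}\}$, with the following property. For some flow $x$ and some unsplittable flow $y$, at least $r^{h-1}$ UBP steps are needed to get from $y$ into $\mathcal U(x)$. For another choice of $x$ and $y$, the same holds for LBP steps and $\mathcal L(x)$.*

For $r=3$, this gives $3^{k/3-3}$ steps. For $r=2^h+1$, it gives $k^{\Omega(\log k)}$ steps with integer demands of size at most $k^2$. The known upper bound for UBP steps is $O((k+2)^{n-1})$ [12, Appendix A].

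Section 5 shows that more overload allows short sequences of general reroutings.

**Theorem 5** *Let $y,z\le c$ be unsplittable flows in an acyclic digraph, and let $\varepsilon>0$. One can compute in polynomial time a sequence of at most $k^3n^2$ reroutings from $y$ to $z$ with loads at most*
$$(1+\varepsilon)\,c+2(1+1/\varepsilon)\,d_{\max}.$$
*Alternatively, the loads can be kept at most $c+2\sigma$, where $\sigma$ is the sum of the distinct demand values. For demands that divide each other, this is at most $c+4d_{\max}$.*

### 1.5 Preliminaries

Every flow $x$, unsplittable or not, satisfies
$$x(\delta^{\rm out}(X))-x(\delta^{\rm in}(X))=d(V\setminus X)\qquad\text{whenever }s\in X\subseteq V. \tag{1}$$

For the given flow $x$, let $A^+$ be its support, and let $V^+$ consist of $s$ and the ends of the arcs in $A^+$. Arcs outside $A^+$ are called *null*. By flow decomposition, $V^+$ contains all destinations, and every arc of $A^+$ lies on an $s$-$t_i$-path within $A^+$ for some $i$.

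## 2 Clearing the null arcs

We first show that steps of either type can move all commodities into $A^+$. The arguments adapt those of [12, Lemmas 1 and 2, Proposition 1] to steps that never put a commodity on a null arc.

Fix the type of step, and call a step *supported* if its new initial part $Q$ lies in $A^+$. Consider the finite digraph whose nodes are the unsplittable flows and whose arcs are the supported steps. A *trap* is a strongly connected component of this digraph that no supported step leaves. Every unsplittable flow leads to a trap, so it suffices to show that the flows in a trap use no null arc.

Given a trap $\mathcal C$, an arc of $D$ is *frozen* if it carries the same commodities in all flows of $\mathcal C$. By strong connectivity, an arc that never gains a commodity in a supported step within $\mathcal C$ is frozen. So is an arc that never loses one.

### 2.1 Upper bound preserving steps

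**Lemma 1** *Every unsplittable flow can be turned by UBP steps into one that uses no null arc.*

*Proof* Let $\mathcal C$ be a trap. Let $X$ be the set of nodes $v$ for which there are a flow $y\in\mathcal C$ and an $s$-$v$-path $Q\subseteq A^+$ with $y\le x$ on $Q$. We call $(y,Q)$ a witness for $v$. Let $B$ be the set of arcs of $A^+$ with both ends in $X$. Every supported step within $\mathcal C$ has $Q\subseteq B$, so all arcs outside $B$ are frozen.

No arc $b\notin B$ with head $v\in X$ carries a commodity. Otherwise it does so in a witness $(y,Q)$ for $v$, and rerouting that commodity along $Q$ removes it from the frozen arc $b$.

Now fix $y\in\mathcal C$. We have just seen that $y(\delta^{\rm in}(X))=0$. Every arc $a=(v,w)\in A^+$ leaving $X$ satisfies $y_a>x_a$. Indeed, $a$ is frozen, so otherwise a witness for $v$ would extend to one for $w$. If such an arc exists, then (1) gives the contradiction
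$$d(V\setminus X)=y(\delta^{\rm out}(X))>x(\delta^{\rm out}(X))\ge d(V\setminus X).$$

Hence no arc of $A^+$ leaves $X$, and $X$ contains all destinations. By (1), $y(\delta^{\rm out}(X))=0$. Thus all arcs used by $y$ have both ends in $X$, and by the second paragraph they lie in $B\subseteq A^+$. □

### 2.2 Lower bound preserving steps

**Lemma 2** *Every unsplittable flow can be turned by LBP steps into one that uses no null arc.*

*Proof* Let $\mathcal C$ be a trap. Arc $a$ is *full* in $y$ if $y_a\ge x_a$, so null arcs are always full. Commodity $i$ is *loose at* $v$ if $v$ lies on $P_i^y$ and all arcs of $P_i^y[s,v]$ are full. Let $X$ be the set of nodes of $V^+$ at which some commodity is loose in some flow of $\mathcal C$. Let $B$ be the set of arcs of $A^+$ with both ends in $X$. We establish three properties.

**(P1)** *If $i$ is loose at $v\in V^+$ in $y\in\mathcal C$, then $P_i^y[s,v]\subseteq B$. All arcs outside $B$ are frozen.*

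Null arcs never gain a commodity and are therefore frozen. Since $i$ can be rerouted along an $s$-$v$-path in $A^+$, the path $P_i^y[s,v]$ contains no null arc. Commodity $i$ is loose at each node of this path, so the path lies in $B$. Supported steps take place at nodes of $V^+$, so arcs outside $B$ never lose a commodity.

**(P2)** *No arc of $A^+$ enters $X$.*

Suppose that $(w,v)\in A^+$ does, and take a commodity that is loose at $v$. By (P1) it does not use $(w,v)$. Rerouting it along a path in $A^+$ that ends with $(w,v)$ adds it to a frozen arc, a contradiction.

Next, let $i$ be a commodity that uses an arc outside $B$, and let $b_i=(v,w)$ be the first such arc on its path. Arcs outside $B$ are frozen and $D$ is acyclic, so $b_i$ is the same for all flows in $\mathcal C$. The part of the path before $b_i$ lies in $B$, and $v\in X$.

**(P3)** *Commodity $i$ is loose at $v$ in some flow of $\mathcal C$.*

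Suppose not. Then, for every $y\in\mathcal C$, the path $P_i^y[s,v]$ has a last arc that is not full. Choose $y$ so that the number of arcs after this arc is maximal and, subject to this, its load is maximal. Denote the arc by $a=(p,q)$, and let $R:=P_i^y[p,v]$. By the choice of $y$:

(∗) There is no $y'\in\mathcal C$ in which $i$ uses $R$, all arcs of $R$ after $a$ are full, and $y'_a>y_a$.

Since $v\in X$, some sequence of supported steps leads from $y$ to a flow in which a commodity $j$ is loose at a node $u\ne p$ of $R$. Let $\bar y$ be the first such flow in the sequence. A commodity can leave an arc only when it is loose at the head of that arc. Hence no arc of $R$ has lost a commodity on the way to $\bar y$. By (∗), $\bar y_a=y_a$, so $a$ is still not full. Therefore $j$ does not use $a$, and in particular $j\ne i$.

Reroute $j$ at $u$ along $P_i^{\bar y}[s,u]\subseteq B$. This supported step increases the load on $a$ and decreases no load on $R$, contradicting (∗). This proves (P3).

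Consider a flow as in (P3). If $b_i$ were null, then so would be all arcs on the path of $i$ from $v$ to its next node $v'\in V^+$. Commodity $i$ would then be loose at $v'$, contradicting (P1). Hence $b_i\in A^+$, and so $w\in V^+\setminus X$. It follows that $b_i$ is not full in this flow. Being frozen, it is not full in any flow of $\mathcal C$.

Let $F\subseteq\delta^{\rm out}(X)$ be the set of all arcs $b_i$. Every commodity with destination outside $X$ uses an arc of $F$. If $F\neq\emptyset$, then (1) and (P2) give, for $y\in\mathcal C$,
$$d(V\setminus X)\le y(F)<x(F)\le x(\delta^{\rm out}(X))=d(V\setminus X).$$
So $F=\emptyset$, and all commodities stay within $B\subseteq A^+$. □

## 3 A common target for all unsplittable flows

### 3.1 A proof of Theorem 3

We combine Lemmas 1 and 2 with two operations from the algorithm of Dinitz, Garg, and Goemans [5]: moving destinations towards the source, and augmenting along alternating cycles. That their algorithm can be adjusted to lower bounds is remarked in [14]. The new point is that these operations can be arranged so that every step in the modified instance is also a step in the original one.

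Fix the type of step. Call an instance, including its flow $x$, *confluent* if some unsplittable flow can be reached from all others. We prove confluence by induction on the number $N$ of unsplittable flows. The case $N=1$ is trivial, so let $N>1$.

*Deleting null arcs.* By Lemmas 1 and 2, an instance is confluent if its restriction to $(V^+,A^+)$ is. This restriction does not increase $N$. We may thus assume that $V=V^+$ and $A=A^+$.

*Moving destinations.* Suppose that a destination $t_i$ has a single incoming arc $a=(v,t_i)$. Then $x_a\ge d_i$, and commodity $i$ always uses $a$. Make $v$ the destination of $i$, and decrease $x_a$ by $d_i$. If $x_a$ becomes zero, the old destination has no outgoing arcs and no demand left, and we delete it together with $a$. Commodities whose destination is $s$ are discarded.

This gives a bijection between the old and new unsplittable flows that preserves $y-x$. Every step in the new instance is a step in the old one, so it suffices to treat the new instance. Repeating the operation, we may assume that every destination has at least two incoming arcs.

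*Separating destinations.* We construct a digraph $D'$ with source $s$, two nodes $a^-,a^+$ for each $a\in A$, and a new destination $t_i'$ for each commodity $i$. Its arcs and their flow values are:

- $(a^-,a^+)$ with value $x_a$, for $a\in A$;
- $(s,a^-)$ with value $x_a$, for $a\in\delta^{\rm out}(s)$;
- $(a^+,b^-)$ with value $x_ax_b/x(\delta^{\rm in}(v))$, for $v\in V$, $a\in\delta^{\rm in}(v)$, and $b\in\delta^{\rm out}(v)$;
- $(a^+,t_i')$ with value $x_ad_i/x(\delta^{\rm in}(t_i))$, for $a\in\delta^{\rm in}(t_i)$.

This is a flow, and it is positive on all arcs. The $s$-$t_i'$-paths in $D'$ correspond bijectively to the $s$-$t_i$-paths in $D$. A step at $a^-$, $a^+$, or $t_i'$ corresponds to a rerouting at the tail of $a$, the head of $a$, or $t_i$, respectively. The conditions for this rerouting to be a step in $D$ are among those imposed in $D'$.

It therefore suffices to treat $D'$, which we rename $D$. The number $N$ is unchanged and $x$ is positive. The destinations are now distinct, they are exactly the nodes without outgoing arcs, and each has at least two incoming arcs.

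*Finding a cycle.* Call an arc *private* if exactly one path, possibly of length zero, leads from its head to a destination. If that destination is $t_i$, then only commodity $i$ can use the arc, and $x$ is at most $d_i$ on it.

Starting at $s$, walk forward until a destination is reached. Leave it backward along another incoming arc, and keep walking backward as long as the current node has only one outgoing arc. On reaching a node with at least two outgoing arcs, leave it forward along a different one, and repeat.

All arcs traversed backward are private. The walk cannot get stuck at $s$, since there would then be only one path from $s$ to a destination. It never uses the same arc twice in succession. The first repeated node thus closes a cycle in the underlying undirected graph. As $D$ is acyclic, the cycle has both forward and backward arcs.

*Augmenting.* For UBP steps, decrease $x$ on the forward arcs of the cycle and increase it on the backward arcs, by the same amount, until some arc becomes null. For LBP steps, do the opposite. Call the resulting flow $x'$. On all arcs that are not private, we have $x'\le x$ in the first case and $x'\ge x$ in the second.

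The new null arc is used by some unsplittable flow, so restricting to the support of $x'$ decreases $N$. By induction and Lemmas 1 and 2, the instance with flow $x'$ is confluent. It remains to check that every step with respect to $x'$ is a step with respect to $x$.

Consider a UBP step with respect to $x'$ that reroutes commodity $i$ along $Q$. The private arcs of $Q$ can be used only by $i$. If one of them lies on $P_i^y$, let $a$ be the first such arc. The old and new paths agree from $a$ onward, so the same rerouting is obtained by ending $Q$ at the tail of $a$. We may hence assume that no private arc of $Q$ lies on $P_i^y$. These arcs then have $y_a=0\le x_a$. All other arcs of $Q$ have $y_a\le x'_a\le x_a$.

Consider an LBP step with respect to $x'$ that removes $i$ from $P_i^y[s,v]$. The private arcs of this path have $y_a=d_i\ge x_a$. All its other arcs have $y_a\ge x'_a\ge x_a$.

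This completes the induction and the proof of Theorem 3. □

### 3.2 A proof of Theorem 2

If a UBP step increases the load on an arc $a$, the new load is at most $x_a+d_{\max}$. For $c\ge x+d_{\max}$, the set of unsplittable flows $y\le c$ is therefore closed under UBP steps. By Theorem 3, any two of its members lead to the same flow. Following the first sequence and then the reverse of the second joins them within the set. This proves (a) for acyclic digraphs, and (b) follows in the same way with LBP steps.

If $D$ has directed cycles, first cancel flow along cycles so that the support of $x$ is acyclic. This preserves $c\ge x+d_{\max}$. Allow only those UBP steps that result in a simple path. The proof of Lemma 1 then needs one change: a commodity that is to be rerouted at $v$ along $Q$ is instead rerouted at the last node of its path that lies on $Q$. This node is $v$ or comes after $v$, so the commodity still leaves the arc $b$ considered there. Thus both given flows can be moved into the acyclic support of $x$, where the previous argument applies. □

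In acyclic digraphs, the same proof applies to any set that is closed under steps of one type. An example is the set of unsplittable flows in which the load on every arc $a$, without its largest demand, is at most $x_a$. This is the sharper guarantee given in [5, 12].

### 3.3 Combining lower and upper bounds

**Proposition 1** *There is an acyclic instance with four unit demands in which $\mathcal U(x)\cap\mathcal L(x)$ is nonempty and disconnected.*

*Proof* The destinations are $t_1,t_2,t_1',t_2'$. For $j=1,2$, take the following arcs.

| arc | $(s,u_j)$ | $(u_j,v_j)$ | $(v_j,t_j)$ | $(v_j,t'_j)$ | $(u_j,t_{3-j})$ | $(s,t'_j)$ |
|---|---|---|---|---|---|---|
| $x$ | $5/4$ | $3/4$ | $1/2$ | $1/4$ | $1/2$ | $3/4$ |
| $y$ | 1 | 1 | 1 | 0 | 0 | 1 |
| $z$ | 1 | 0 | 0 | 0 | 1 | 1 |

Both $y$ and $z$ are unsplittable flows in $\mathcal U(x)\cap\mathcal L(x)$, and every commodity has exactly two possible paths. Starting from $y$, rerouting the commodity of $t_j$ leaves load $0<5/4-1$ on $(s,u_j)$. Rerouting that of $t_j'$ puts load $2>3/4+1$ on $(u_j,v_j)$. So $y$ is isolated. □

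## 4 An exponential lower bound on the number of augmentation steps

The instance for Theorem 4 has $h$ levels. On each level, $r$ commodities share $r+1$ nodes, much as in the tightness example of [12, Fig. 3], and one node stays empty. Moving the empty node from one end of a level to the other forces $r$ such traversals on the preceding level, as in the Towers of Hanoi.

### 4.1 The instance

Level $\ell\in\{1,\dots,h\}$ has nodes $v_{\ell,0},\dots,v_{\ell,r}$. Write $\alpha_\ell:=v_{\ell,0}$ and $\beta_\ell:=v_{\ell,r}$, and let $\alpha_0:=\beta_0:=s$. Node $v_{\ell,j}$ has one incoming arc, which comes from $\alpha_{\ell-1}$ if $j$ is even and from $\beta_{\ell-1}$ if $j$ is odd. Add a node $p$ and the arc $(\alpha_h,p)$. So far, the digraph is an arborescence rooted at $s$.

Every commodity gets its own new destination, with incoming arcs from exactly two nodes of the arborescence. We call these two nodes its *ports*. Choosing a path amounts to choosing a port.

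- Level $\ell$ has commodities $(\ell,1),\dots,(\ell,r)$, each of demand $w_\ell:=4^{h-\ell}$. Commodity $(\ell,j)$ has ports $v_{\ell,j-1}$ and $v_{\ell,j}$. The flow $x$ sends the fraction $(r+j)/(3r)$ of its demand through $v_{\ell,j}$, and the rest through $v_{\ell,j-1}$.
- There are six *final* commodities of demand $d_{\max}=4^{h-1}$. Three have ports $p$ and $\beta_h$, and three have ports $\alpha_h$ and $\beta_h$. The flow $x$ splits each of them evenly.

The total amount of the level-$\ell$ commodities that $x$ sends through port $v_{\ell,j}$ is
$$\Bigl(1-\frac1{3r}\Bigr)w_\ell\ \text{ if }0<j<r,\qquad\text{at most }\frac23\,w_\ell\ \text{ if }j\in\{0,r\}. \tag{2}$$

Call an unsplittable flow *regular* if it meets two conditions. First, no two commodities of the same level use the same port. Second, the first three final commodities use $p$ and the other three use $\beta_h$.

In a regular flow, exactly one node of each level is not used as a port by a commodity of that level. We call it the *hole* of the level. A regular flow does not belong to $\mathcal U(x)$, since arc $(\alpha_h,p)$ has load $3d_{\max}$ and $x$-value $\frac32d_{\max}$.

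A node of the arborescence is *open* in $y$ if $y\le x$ on its path from $s$. A UBP step that changes $y$ moves a commodity to its other port, and that port must be open.

**Lemma 3** *In a regular flow, every open node $v_{\ell,j}$ is the hole of its level.*

*Proof* Suppose that $v_{\ell,j}$ is not the hole, and let $a$ be its incoming arc. We show $y_a>x_a$. If $0<j<r$, only commodities of level $\ell$ can use $a$, and the claim follows from (2).

Let $j\in\{0,r\}$. Earlier levels do not use $a$. By (2), level $\ell$ contributes at least $w_\ell/3$ to $y_a-x_a$. The final commodities contribute $3d_{\max}-3d_{\max}=0$.

For $m>\ell$, the ports of level $m$ behind $a$ are the $(r+1)/2$ nodes whose index has the same parity as $j$. At least $(r-1)/2$ of them are occupied, and each receives less than $w_m$ of that level in $x$. So level $m$ contributes more than $-w_m$. The claim follows from $\sum_{m>\ell}w_m<w_\ell/3$. □

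### 4.2 A proof of Theorem 4

Let $y^0$ be the regular flow whose holes are $v_{1,1},\dots,v_{h,1}$. Consider any sequence $y^0,y^1,\dots$ of UBP steps that ends in $\mathcal U(x)$, omitting steps that change nothing.

By Lemma 3, a step that moves a level commodity in a regular flow moves it into the hole. The flow stays regular, and the hole shifts by one position. Some final commodity must therefore move eventually. Let $y^T$ be the flow just before this first happens. Then $y^0,\dots,y^T$ are regular, and $\alpha_h$ or $\beta_h$ is open in $y^T$.

**Lemma 4** *Let $1\le\ell\le h$ and $0\le\tau<\tau'\le T$. If one of $\alpha_\ell,\beta_\ell$ is open at time $\tau$ and the other at time $\tau'$, then $\tau'-\tau\ge r^\ell$.*

*Proof* Suppose that $\alpha_\ell$ is open first; the other case is symmetric. By Lemma 3, the hole of level $\ell$ travels from $v_{\ell,0}$ to $v_{\ell,r}$. Put $\tau_0:=\tau$ and $\tau_r:=\tau'$. For $0<j<r$, let $\tau_j$ be the last time in $[\tau,\tau']$ at which the hole is $v_{\ell,j}$. Then $\tau_0<\tau_1<\dots<\tau_r$, which settles the case $\ell=1$.

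Node $v_{\ell,j}$ is open at time $\tau_j$. For $j\in\{0,r\}$ this is the assumption, and otherwise the next step moves a commodity to it. Its parent is then open as well. For $\ell>1$, the parents alternate between $\alpha_{\ell-1}$ and $\beta_{\ell-1}$. By induction, each of the $r$ gaps $\tau_j-\tau_{j-1}$ is at least $r^{\ell-1}$. □

By time $T$, the hole of level $h$ has moved from $v_{h,1}$ to $v_{h,0}$ or $v_{h,r}$. Node $v_{h,1}$ is open when the hole first leaves it. At a later time, not after $T$, node $v_{h,0}$ or $v_{h,2}$ is open. Hence $\beta_{h-1}$ is open at some time, and $\alpha_{h-1}$ at a later one. Lemma 4 gives $T\ge r^{h-1}$, which is the claim for UBP steps.

For LBP steps, let $\bar x$ arise from $x$ by exchanging the two fractions of every commodity. For any unsplittable flow $y$, let $\bar y$ route every commodity through its other port. Then
$$\bar y-\bar x=-(y-x).$$
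A commodity may enter a path by a UBP step from $y$ with respect to $x$ if and only if it may leave that path by an LBP step from $\bar y$ with respect to $\bar x$. Moreover, $y\in\mathcal U(x)$ if and only if $\bar y\in\mathcal L(\bar x)$. The bound therefore carries over, which proves Theorem 4. □

The two paths of every commodity in this instance are arc-disjoint. The lower bound thus persists if the UBP and LBP conditions are imposed only on arcs whose load changes.

## 5 Short rerouting sequences

We first treat unit demands by augmenting paths. We then group the demands, as in [10, 13], and let all groups follow the linear interpolation from $y$ to $z$, as is done for splittable flows in [8].

**Lemma 5** *Suppose that all demands are $1$, that $c$ is integral, and that $y\le c+1$ and $z\le c$ are unsplittable flows. One can compute in polynomial time at most $kn^2$ reroutings that turn $y$ into $z$ with loads at most $c+1$.*

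*Proof* We may assume that every node is reachable from $s$. Let $b=(w,t_i)$ be the last arc of a nonempty path $P_i^z$. We show that at most $n+1$ reroutings make $P_i^y$ end with $b$. We can then move the destination of $i$ to $w$, decrease $c_b$ by one, and repeat. This preserves the hypotheses, and the paths of $z$ have at most $k(n-1)$ arcs in total.

Subdivide $b$ by a new node $w^*$, giving both halves the value $c_b$. Call an arc $a$ *free* if $y_a\le c_a$, and call a node *open* if it is reachable from $s$ along free arcs. The residual digraph consists of the free arcs and the reverses of the arcs with positive load.

Let $X$ be the set of nodes reachable from $s$ in the residual digraph. Then $y(\delta^{\rm in}(X))=0$, and $y_a>c_a\ge z_a$ on all arcs leaving $X$. By (1), no arc leaves $X$. Hence there is a residual $s$-$w^*$-path $W$.

Let $v$ be the last open node on $W$. We maintain the invariant that the part of $W$ after $v$ is residual. If $v\neq w^*$, the next arc of $W$ is the reverse of an arc $(v',v)$ used by some commodity $j$. Reroute $j$ at $v$ along a path $Q$ of free arcs. All loads remain at most $c+1$.

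Every arc on the old initial part of $j$ is now free, since it either lost a unit or lies on $Q$ and kept its load. So $v'$ is open, and the new last open node $v''$ on $W$ comes after $v$. Arcs that gained load had two open ends before the step, and arcs that lost load have two open ends after it. Neither kind occurs on $W$ after $v''$, so the invariant is preserved.

After at most $n$ such reroutings, $w^*$ is open. Both halves of $b$ are then free, and one more rerouting puts $i$ on a path ending with $b$. □

*Proof of Theorem 5* Let $\varepsilon\ge0$. Repeatedly take the largest remaining demand $\bar d_g$, and form a group $g$ of all remaining commodities with demand at least $\bar d_g/(1+\varepsilon)$. For $\varepsilon>0$, we have $\sum_g\bar d_g\le(1+1/\varepsilon)d_{\max}$. For $\varepsilon=0$, we have $\sum_g\bar d_g=\sigma$.

Let $y^g_a$ and $z^g_a$ be the numbers of commodities of group $g$ on arc $a$ in $y$ and $z$. For $\lambda\in[0,1]$, the vector
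$$f^g(\lambda):=(1-\lambda)y^g+\lambda z^g$$
is a flow for group $g$ with unit demands.

Let $0=\lambda_0<\dots<\lambda_M=1$ be the fractions in $[0,1]$ with denominator at most $k$, so $M\le k^2$. By flow integrality [1], each group has an unsplittable routing with at most $\lceil f^g_a(\lambda_m)\rceil$ commodities on every arc $a$. Choose one for every $m$, using $y$ for $m=0$ and $z$ for $m=M$.

A nonconstant coordinate of $f^g$ takes integer values only at the points $\lambda_m$. If $\mu$ is the midpoint of $[\lambda_{m-1},\lambda_m]$, the routings chosen for $m-1$ and $m$ are therefore both bounded by $\lceil f^g(\mu)\rceil$. Apply Lemma 5 to one group after the other. This takes at most $kn^2$ reroutings in total, during which the load on arc $a$ is at most
$$\sum_g\bar d_g\bigl(f^g_a(\mu)+2\bigr)\le(1+\varepsilon)\bigl((1-\mu)y_a+\mu z_a\bigr)+2\sum_g\bar d_g\le(1+\varepsilon)c_a+2\sum_g\bar d_g.$$

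Doing this for $m=1,\dots,M$ proves both bounds. If the demands divide each other, then $\sigma<2d_{\max}$. □

## 6 Conclusion

The additive term $d_{\max}$ that guarantees the existence of an unsplittable flow also allows one to move between any two solutions, for upper bounds as well as for lower bounds. We have not determined how many reroutings this takes. The proof of Theorem 2 gives no polynomial bound, and Theorem 4 applies only to UBP and LBP steps, not to arbitrary reroutings. Whether $\mathcal U(x)$ and $\mathcal L(x)$ have polynomial diameter is therefore open. It is also open whether, for arbitrary demands, polynomially many reroutings suffice in Corollary 1 when an overload of $O(d_{\max})$ is allowed.

The demands in Theorem 4 shrink geometrically from level to level. It would be interesting to know whether the two conjectures of Morell and Skutella hold when the ratio of the largest to the smallest demand is bounded by a constant.
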